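\documentclass[10pt,a4paper]{article}
\usepackage[top=1.0in,bottom=1.1in,left=1.1in,right=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage{hyperref}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathsf N}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\Ord}{\mathrm{Ord}}
\newcommand{\rec}{\mathrm{rec}}
\newcommand{\It}{\mathsf{It}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\Run}{\mathsf{Run}}
\newcommand{\Step}{\mathsf{Step}}
\newcommand{\TS}{\mathrm T_\Sigma}
\newcommand{\M}{\mathcal M}

\title{The Orientation Boundary at Higher Types:\\
Ordinal Vectors, Strict Positivity, and System~F}
\author{Claude}
\date{Autonomous unpublished manuscript}

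\begin{document}
\maketitle

\begin{abstract}
The recursor rule
\[
  \rec(b,s,\mathrm{succ}(n))\to s\;n\;\rec(b,s,n)
\]
of G\"odel's System~T has a polynomial termination proof on terms without abstraction. We determine what is needed once abstraction is allowed. A \emph{measure} assigns to each closed term of type $\tau$ a vector of $d(\tau)$ ordinals so that, in the componentwise order, application is monotone and every step decreases. Nothing is assumed about the shape or computability of the assignment. For System~T in first-order form, where abstractions are closures whose bodies are not reduced, the least possible $d(\tau)$ is exactly the order of $\tau$ plus one, at every type. This is the length of the vectors that Howard used in 1970. The upper bound extends to any finite list of strictly positive inductive types with their recursors. The lower bound extends to all positive inductive types, provided each declared type can encode the numerals. Under that proviso, a measure exists if and only if all declarations are strictly positive. The lower bounds also hold for full $\beta$-reduction. System~F has no measure, even for weak reduction. In the pure simply typed calculus some type of order $k$ needs $k+1$ ordinals, and in System~T some component must have order type at least $\varepsilon_0$.
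\end{abstract}

\section{Introduction}

G\"odel's System~T computes by $\beta$-reduction and by the two rules
\[
  \rec(b,s,0)\to b,\qquad
  \rec(b,s,\mathrm{succ}(n))\to s\;n\;\rec(b,s,n).
\]
Rahnama~\cite{Rahnama} asks which direct measures prove that a recursion of this kind stops. He characterizes the successful members of a scalar grammar on a first-order recursor and calls that set the Orientation Boundary. For System~T he gives a polynomial interpretation that handles the terms without abstraction~\cite[Section~9.3]{Rahnama}. In those terms the step argument $s$ is copied but never executed. The proof assistants that motivate the question do execute it, and they have a recursor for every inductive type that they accept.

We study the question for such calculi and put no restriction on the form of the interpretation. A \emph{measure} gives each closed term of type $\tau$ a vector of ordinals, of a finite length $d(\tau)$ that may depend on $\tau$ in any way. Vectors are compared componentwise. The value of an application must depend monotonically on the values of its two parts, and each reduction step must decrease the value. Monotone polynomial, matrix, and tuple interpretations over the natural numbers are special cases, as are monotone interpretations in a single well-order.

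Let $\Sigma$ be a finite list of positive inductive declarations that begins with the natural numbers. Let $\TS$ be the corresponding calculus of recursors, written as a first-order rewrite system in which abstractions are closures. The order of a type is given by $\ord(\sigma\to\tau)=\max(\ord\sigma+1,\ord\tau)$, and an inductive type has the largest order of its constructor arguments. Assume that the numerals can be encoded in each declared type and decoded again. This holds for numbers, lists of numbers, and Brouwer ordinals, and it fails for finite types.

\begin{quote}
\emph{Under this assumption, $\TS$ has a measure if and only if $\Sigma$ is strictly positive. In that case the least number of ordinals needed at a type $\tau$ is exactly $\ord\tau+1$} (Theorem~\ref{thm:main}).
\end{quote}

Recursion over a positive type terminates whether or not the positivity is strict~\cite{Mendler}. The strict positivity condition of proof assistants~\cite{CoquandPaulin} therefore marks a boundary inside the terminating calculi: it says when finitely many ordinals per term can account for termination compositionally. System~F is on the far side of this boundary (Theorem~\ref{thm:F}).

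The lower bounds come from Cantor's diagonal argument. Put $\delta=\lambda x.\,P\,x\,x$. If the measure of $P\,Y$ were at least that of $\delta$, the step $\delta\,Y\to P\,Y\,Y$ could not decrease. A type of order $k$ has room for $k+1$ independent diagonalizations of this kind, and Ramsey's theorem shows that one ordinal cannot serve two of them.

\paragraph{Relation to prior work.}
G\"odel asked for a simple assignment of ordinals to typed terms that decreases under reduction~\cite{TLCA}. L\'evy posed a similar question and included the polymorphic calculus~\cite{RTA}. Howard~\cite{Howard70} assigned vectors of length $\ord\tau+1$ to the terms of System~T. Weiermann~\cite{Weiermann} and Wilken and Weiermann~\cite{WilkenWeiermann} refined this assignment to obtain optimal bounds on derivation lengths. These works are constructions. We know of no earlier lower bound on the length of the vectors, and of no earlier proof that the method cannot reach System~F. The questions of G\"odel and L\'evy are informal, and our theorems concern one precise class of answers to them.

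\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{The barrier.} If each declared type encodes the numerals, every measure satisfies $d(\tau)\ge\ord\tau+1$ (Theorem~\ref{thm:lower}). Without any recursor, the bound still holds at a specific type of each order (Theorem~\ref{thm:simple}).
\item \textbf{The escape.} For every finite strictly positive $\Sigma$, one measure of $\TS$ has $d(\tau)=\ord\tau+1$ at all types (Theorem~\ref{thm:upper}).
\item \textbf{Polymorphism.} System~F has no measure, because one of its types would need arbitrarily many components (Theorem~\ref{thm:F}).
\item \textbf{Ordinal height.} Every measure of System~T has a component of order type at least $\varepsilon_0$ at the type $\N\to\N$. So vectors of natural numbers fail in every dimension (Theorem~\ref{thm:eps}).
\end{enumerate}

Table~\ref{tab:scope} records the scope of each result. The escape does not cover reduction inside the body of an abstraction. The proofs have not been machine-checked.

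\begin{table}[ht]
\centering\small
\caption{Scope of the results. Each barrier also holds for full $\beta$-reduction.}\label{tab:scope}
\begin{tabularx}{\textwidth}{@{}lYYY@{}}
\toprule
Theorem & Calculus & Hypothesis & Conclusion\\
\midrule
\ref{thm:simple} & Simply typed terms or combinators & An inhabited base type & $d\ge k+1$ at one type of order $k$\\
\ref{thm:lower} & $\TS$ & Declared types encode numerals & $d(\tau)\ge\ord\tau+1$ for all $\tau$\\
\ref{thm:F} & System F & None & No measure\\
\ref{thm:upper} & $\TS$ & Strict positivity & A measure with $d(\tau)=\ord\tau+1$\\
\ref{thm:eps} & System T and its extensions & None & A component of order type at least $\varepsilon_0$\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Organization.}
Sections~\ref{sec:background} and~\ref{sec:prelim} fix the setting. Section~\ref{sec:criterion} gives a criterion for lower bounds and applies it to simple types. Section~\ref{sec:barrier} proves the general barrier, and Section~\ref{sec:transport} transports it to inductive types and System~F. Section~\ref{sec:escape} constructs the matching measure and can be read directly after Section~\ref{sec:prelim}. Section~\ref{sec:height} treats the size of the ordinals.

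\section{Background}\label{sec:background}

Rewriting notation follows~\cite{BaaderNipkow}, and Systems~T and~F are described in~\cite{GLT}. The class $\Ord^d$ of vectors of $d$ ordinals carries the componentwise order. It is a well-quasi-order, and so is any quasi-order pulled back from it along a map. We use two consequences. Every subset has a finite part such that each element of the subset lies above an element of that part. Every nonempty family of downward closed sets has a member that is minimal under inclusion.

The natural sum of ordinals is written $\#$. It is strictly monotone in both arguments, and every power $\omega^\delta$ is closed under it.

\section{Preliminaries: measures and inductive calculi}\label{sec:prelim}

\subsection{Applicative systems and their measures}

\begin{definition}[Applicative system]\label{def:system}
An \emph{applicative system} has a set of types closed under $\to$, a set $\Lambda_\tau$ of terms for each type, application maps $\Lambda_{\sigma\to\tau}\times\Lambda_\sigma\to\Lambda_\tau$, and a reduction relation $\to$ on each $\Lambda_\tau$ that is preserved by application on either side. For every well-typed expression $t$ built by application from terms and variables $x_1,\dots,x_n$, with $n\ge1$, there must be a term, written $\lambda x_1\dots x_n.\,t$, such that
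\[
  (\lambda x_1\dots x_n.\,t)\,X_1\cdots X_n\to^+t[X_1/x_1,\dots,X_n/x_n]
\]
for all terms $X_1,\dots,X_n$ of the right types. For $n=0$ the notation means $t$.

The system \emph{has iteration} if there are a type $\N$, numerals $\overline c\in\Lambda_\N$ for $c\in\mathbb N$, a term $\mathsf S$ with $\mathsf S\,\overline c\to^*\overline{c+1}$, and at every type a term $\It$ with $\It\,\overline c\,F\,X\to^*F^c(X)$.
\end{definition}

The closed terms of Systems~T and~F form applicative systems with iteration, under weak reduction and under full $\beta$-reduction. The simply typed $\lambda$-calculus and typed combinatory logic are applicative systems, with free variables treated as constants.

\begin{definition}[Measure]\label{def:measure}
A \emph{measure} is a family of maps $\mu:\Lambda_\tau\to\Ord^{d(\tau)}$, with each $d(\tau)$ finite, such that:
\begin{enumerate}
\item if $F,F'\in\Lambda_{\sigma\to\tau}$ and $X,X'\in\Lambda_\sigma$ satisfy $\mu(F)\ge\mu(F')$ and $\mu(X)\ge\mu(X')$, then $\mu(FX)\ge\mu(F'X')$;
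\item if $M\to M'$, then $\mu(M)\ge\mu(M')$ and $\mu(M)\ne\mu(M')$.
\end{enumerate}
We call $d(\tau)$ the \emph{dimension} at $\tau$ and write $M\ge M'$ for $\mu(M)\ge\mu(M')$.
\end{definition}

Application need only be weakly monotone, and no compositionality is required of abstraction or of any other term former. A measure for a reduction relation is also a measure for each subrelation.

\subsection{The calculus $\TS$}

A \emph{signature} $\Sigma$ is a finite list of declarations of base types. The first declares $\N$, with constructors $0$ and $\mathrm{succ}$. The declaration of $B$ gives finitely many constructors $\mathsf c:\sigma_1\times\dots\times\sigma_r\to B$. Each $\sigma_l$ is built with $\to$ from $B$ and earlier base types. We require \emph{positivity}: each occurrence of $B$ in $\sigma_l$ lies in the domain of an even number of arrows. The signature is \emph{strictly positive} if this number is always zero.

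\begin{definition}[The calculus]\label{def:calculus}
$\TS$ is the many-sorted first-order rewrite system whose sorts are the types. Besides the application symbols and the constructors, it has the following symbols and rules.

\emph{Closures.} For each term $t$ and variable $x$ there is a symbol $[\lambda x.t]$. Its arguments correspond to the variables $\vec y$ of $t$ other than $x$, and its rule is
\begin{equation}\label{eq:beta}
  [\lambda x.t](\vec y)\;x\to t.
\end{equation}
Terms and closure symbols are generated together, inductively.

\emph{Recursors.} Fix a base type $B$ and a result type $\tau$. Let $\vec f$ consist of one variable $f_{\mathsf c}$ for each constructor of $B$. There is a symbol $\rec_\sigma(\vec f,y)$ for $\sigma=B$, and for each subexpression $\sigma$ of a constructor argument type of $B$ that contains $B$. It sends $y:\sigma$ to type $\sigma[\tau/B]$ if $B$ is positive in $\sigma$, and it goes in the opposite direction otherwise. If $B$ does not occur in $\sigma$, then $\rec_\sigma(\vec f,y)$ stands for $y$. The rules are
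\begin{align}
  \rec_B(\vec f,\mathsf c(y_1,\dots,y_r))&\to
     f_{\mathsf c}\;y_1\cdots y_r\;\bigl(\rec_{\sigma_l}(\vec f,y_l)\bigr)_{l},\label{eq:rec}\\
  \rec_{\pi\to\sigma}(\vec f,y)\;x&\to\rec_\sigma\bigl(\vec f,\;y\;\rec_\pi(\vec f,x)\bigr).\label{eq:map}
\end{align}
In \eqref{eq:rec}, $l$ runs over the indices such that $\sigma_l$ contains $B$. In \eqref{eq:map}, $\pi\to\sigma$ contains $B$.
\end{definition}

Rewriting is allowed at every position, including the arguments of a closure. This is the presentation by $\lambda$-lifting~\cite{Johnsson}. For $\Sigma=(\N)$, rule \eqref{eq:rec} gives the two rules displayed in the introduction, and we obtain System~T. The closed terms of $\TS$ form an applicative system with iteration: nested closures give the terms $\lambda\vec x.\,t$, and $\rec_\N$ gives $\It$. In particular $\TS$ contains typed combinatory logic.

\begin{definition}[Order]
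Draw a \emph{domain edge} from $\sigma\to\tau$ to $\sigma$. Draw ordinary edges from $\sigma\to\tau$ to $\tau$, and from each base type to the argument types of its constructors. The \emph{order} $\ord\tau\in\mathbb N\cup\{\infty\}$ is the supremum of the number of domain edges on a walk from $\tau$.
\end{definition}

\begin{lemma}[Finite order]\label{lem:finite}
All types have finite order if and only if $\Sigma$ is strictly positive.
\end{lemma}
\begin{proof}
Only finitely many types are reachable from a given one. So some order is infinite exactly when some cycle contains a domain edge. A cycle must visit a base type. It visits only one, say $B$, because no declaration refers to a later one. A cycle through $B$ with a domain edge exists exactly when $B$ occurs in the domain of an arrow in one of its own constructor argument types.
\end{proof}

\begin{definition}[Encoding numerals]
A base type $B$ \emph{encodes numerals} if there are closed terms $\mathsf{enc}:\N\to B$ and $\mathsf{dec}:B\to\N$ with $\mathsf{dec}\,(\mathsf{enc}\,\overline c)\to^*\overline c$ for all $c$.
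\end{definition}

Lists of numbers have order $0$ and encode $c$ as a singleton. Brouwer ordinals, with zero, successor, and $\lim:(\N\to O)\to O$, have order $1$ and encode $c$ as a finite ordinal. The type with the single constructor $\mathsf{in}:((U\to\N)\to\N)\to U$ has infinite order and encodes $c$ as $\mathsf{in}(\lambda h.\,\overline c)$.

\section{The dimension criterion}\label{sec:criterion}

In this section and the next, we fix an applicative system and a measure of it. A context $C[\,\cdot\,]$ is always built by applications alone. We say that $M$ \emph{calls} $M'$ if $M\to^*C[M']$ for some context $C$. This relation is transitive.

\begin{lemma}[Rank]\label{lem:rank}
Every term $M$ has an ordinal $|M|$ with the following properties.
\begin{enumerate}
\item If $M\ge M'$, then $|C[M]|\ge|C[M']|$ for every context $C$.
\item If $M\to M'$, then $|M|>|M'|$.
\item If $M$ calls $M'$, then $|M|\ge|M'|$.
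\end{enumerate}
\end{lemma}
\begin{proof}
Write $M\succ M'$ if $M\ge L\to L'\ge M'$ for some $L,L'$. This relation strictly decreases $\mu$, so it is well founded. Let $|M|$ be the rank of $M$ in it. Then (2) is immediate. If $M\ge M'\succ M''$ then $M\succ M''$, which with monotonicity gives (1). The map $X\mapsto C[X]$ preserves $\succ$, so $|C[X]|\ge|X|$ by induction on $|X|$. Together with (2) this gives (3).
\end{proof}

Let $\Delta_k$ be the set of tuples $\vec n=(n_0,\dots,n_k)$ of natural numbers with $n_0>n_1>\dots>n_k$.

\begin{theorem}[Dimension criterion]\label{thm:criterion}
Let $W:\Delta_k\to\Lambda_\tau$. Suppose that $W(\vec n)\le W(\vec n')$ implies $n_j\le n'_j$ for all $j$. Then $d(\tau)\ge k+1$.
\end{theorem}
\begin{proof}
Take numbers $a_k<b_k<\dots<a_0<b_0$ and an index $j$. Put $n_j=b_j$ and $n'_j=a_j$, and for $i\ne j$ put $n_i=a_i$ and $n'_i=b_i$. Call the passage from $\vec n$ to $\vec n'$ a \emph{$j$-step}. By hypothesis, some component of $\mu\circ W$ strictly decreases along it.

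Colour the set $\{a_k,b_k,\dots,a_0,b_0\}$ by the function that sends each $j$ to the first such component. Ramsey's theorem gives an infinite homogeneous set, which we renumber as $\mathbb N$. For each $j$, one fixed component now decreases along all $j$-steps.

If $d(\tau)\le k$, two indices $j\ne j'$ have the same component. Start from $n_i=10(k-i)+1$. Subtract $1$ from $n_j$, add $3$ to $n_{j'}$, and add $1$ to the other entries. This is a $j$-step. Then do the same with $j$ and $j'$ exchanged, which is a $j'$-step. The two steps together add $2$ to every entry, so they can be repeated forever. The shared component gives an infinite descending sequence of ordinals, a contradiction.
\end{proof}

For terms $A,B$ put $A\oplus B=(\lambda xy.\,x)\,A\,B$. A finite sum of this kind calls each of its summands. An empty sum denotes a fixed term of the required type.

\begin{theorem}[Barrier for simple types]\label{thm:simple}
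Let $o$ be a type that has a term. Put $\sigma_0=o$ and $\sigma_j=\sigma_0\to\dots\to\sigma_{j-1}\to o$. Then every measure has $d(\sigma_k)\ge k+1$ for all $k$.
\end{theorem}
\begin{proof}
Fix terms $D_j:\sigma_j$ and let
\[
  Q=\lambda y_0\dots y_k\,z_0\dots z_{k-1}.\;\bigoplus_{j\le k}y_j\,z_0\cdots z_{j-1}.
\]
Define $Y_j[n]:\sigma_j$ by recursion on $n$:
\[
  Y_j[n]=\lambda z_0\dots z_{j-1}.\bigoplus_{m_j,\dots,m_k<n}
  Q\;z_0\cdots z_{j-1}\,Y_j[m_j]\cdots Y_k[m_k]\;z_0\cdots z_{j-1}\,D_j\cdots D_{k-1}.
\]
Put $W(\vec n)=Q\,Y_0[n_0]\cdots Y_k[n_k]$. Suppose that $W(\vec n)\le W(\vec n')$ and $n_j>n'_j$. Let $\vec Z$ be the list $Y_0[n'_0],\dots,Y_{j-1}[n'_{j-1}]$, and let $\vec D$ be the list $D_j,\dots,D_{k-1}$. The numbers $n'_j,\dots,n'_k$ are all below $n_j$, so $Y_j[n_j]\,\vec Z$ calls $W(\vec n')\,\vec Z\,\vec D$. Lemma~\ref{lem:rank} gives
\[
  |W(\vec n')\,\vec Z\,\vec D|\ge|W(\vec n)\,\vec Z\,\vec D|>|Y_j[n_j]\,\vec Z|\ge|W(\vec n')\,\vec Z\,\vec D|,
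\]
which is impossible. So Theorem~\ref{thm:criterion} applies.
\end{proof}

When $o$ has order $0$, the type $\sigma_k$ has order $k$. Thus no fixed number of ordinals suffices for all types of the simply typed calculus.

\section{The barrier at an arbitrary type}\label{sec:barrier}

In the last proof, $\sigma_k$ has an argument of every lower order, so $Y_j[n_j]$ receives the terms $\vec Z$ themselves. At an arbitrary type it receives only copies wrapped in coercions. A copy behaves like the original, but their measures may be unrelated. We deal with this by choosing the originals so that from any copy one can rebuild a term of at least the original measure. The diagonal term uses iteration to search for the way to rebuild it.

Assume from now on that the system has iteration.

\subsection{Wires}

Put $\rho_0=\N$ and $\rho_{i+1}=\rho_i\to\N$. A term of type $\rho_i$ has \emph{level} $i$. We add one formal object $\bullet$ of level $-1$, and put $X\bullet=X$ for $X$ of level $0$. Fix an object $D_i$ at each level $i\ge-1$.

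A map $w$ from level $i\ge0$ to level $j\ge0$ is an \emph{operator} if some term $\hat w$ satisfies $\hat w\,X\to^*w(X)$ for all $X$. Every map from or to level $-1$ also counts as an operator. Operators are closed under composition.

For $M,M':\N$, write $M\Rrightarrow M'$ if $M$ calls $M'$ and $M$ reduces to every numeral to which $M'$ reduces. This relation is transitive and contains $\to^*$.

\begin{definition}[Wire]
A \emph{wire of depth $-1$} is any operator. For $m\ge0$, an operator $w$ from level $i\ge0$ to level $j\ge0$ is a \emph{wire of depth $m$} if there is a wire $w^*$ of depth $m-1$, from level $j-1$ to level $i-1$, such that
\[
  w(Y)\;Z\Rrightarrow Y\;w^*(Z)\qquad\text{for all }Y,Z.
\]
We call $w^*$ an \emph{adjoint} of $w$.
\end{definition}

By induction on $m$, a wire of depth $m$ has every smaller depth, and wires of depth $m$ compose, with $(w_2w_1)^*=w_1^*w_2^*$. If $w'$ is a wire and $w$ is an operator with $w(Y)\to^*w'(Y)$ for all $Y$, then $w$ is a wire of the same depth.

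The standard coercions between neighbouring levels are wires. Put $\hat e_0=\lambda yz.\,y$ and $\hat r_0=\lambda y.\,y\,\overline0$. For $i\ge1$ put
\[
  \hat e_i=\lambda yz.\,y\,(\hat r_{i-1}z),\qquad \hat r_i=\lambda yz.\,y\,(\hat e_{i-1}z).
\]
The operator $e_i(Y)=\hat e_iY$ goes from level $i$ to level $i+1$, and $r_i(Y)=\hat r_iY$ goes back. Set $e_{-1}(\bullet)=\overline0$ and $r_{-1}(X)=\bullet$. Then $e_i$ and $r_i$ have depth $i$, with $e_i^*=r_{i-1}$ and $r_i^*=e_{i-1}$.

\begin{definition}[Carrying a level]
A type $\tau$ \emph{carries level $k$} if there are terms $\In:\rho_k\to\tau$ and $\Out:\tau\to\rho_k$ such that $Y\mapsto\Out\,(\In\,Y)$ is a wire of depth $k$.
\end{definition}

\begin{theorem}[General barrier]\label{thm:barrier}
In an applicative system with iteration, if $\tau$ carries level $k$, then every measure has $d(\tau)\ge k+1$.
\end{theorem}

For $k=0$ this holds because $\tau$ has a term $X$, and $(\lambda x.x)\,X\to^+X$. The rest of the section proves the case $k\ge1$.

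\subsection{Settled terms}

Let $t_k(Y)=\Out\,(\In\,Y)$. Choose successive adjoints $t_{i-1}=t_i^*$, so that $t_i$ is a wire of depth $i$ from level $i$ to itself. Put $G_0=\lambda ny.\,n$, and $G_i=\lambda nyz.\,n\oplus(y\,z)$ for $i\ge1$. The \emph{tag} $g_{i,c}$ is the operator $Y\mapsto G_i\,\overline c\,Y$ on level $i$.

A \emph{path} is a composable sequence, possibly empty, of the operators
\[
  e_i,\ r_i\quad(0\le i\le k-2),\qquad t_i,\ g_{i,c}\quad(0\le i\le k-1,\ c\in\mathbb N).
\]
It acts on terms by composition. For $0\le i<k$, let $\M_i$ be the monoid of paths from level $i$ to level $i$ that never go below level $i$. A term $Y$ \emph{returns $c$} if $Y\,Z\to^*\overline c$ for all $Z$ of the level below.

\begin{lemma}[Paths]\label{lem:paths}
\leavevmode
\begin{enumerate}
\item For $T\in\M_i$ with $i\ge1$, there is a tag-free $T^*\in\M_{i-1}$ such that $T(Y)\,Z$ calls $Y\,T^*(Z)$ for all $Y,Z$. For $T\in\M_0$, the term $T(Y)$ calls $Y$.
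\item The term $g_{i,c}(Y)$ returns $c$. If $Y$ returns $c$, so does its image under a tag-free path.
\end{enumerate}
\end{lemma}
\begin{proof}
The term $g_{i,c}(Y)\,Z$ calls $Y\,Z$ and reduces to $\overline c$. For (1), reverse $T$, delete its tags, and replace each other operator by its adjoint. This lowers all levels by one. For $i=0$ the result sends $\bullet$ to $\bullet$. For (2), every operator $w$ in a tag-free path has depth at least $0$, so $w(Y)\,Z\Rrightarrow Y\,w^*(Z)\to^*\overline c$.
\end{proof}

A term $X$ of level $i<k$ is \emph{settled} if for every $T\in\M_i$ there is $T'\in\M_i$ with $T'(T(X))\ge X$.

\begin{lemma}[Settling]\label{lem:settle}
For every $X$ of level $i$, with $0\le i<k$, there is $O\in\M_i$ such that $O(X)$ is settled.
\end{lemma}
\begin{proof}
For $V$ of level $i$, let $\mathcal D(V)$ be the downward closure of $\{T(V):T\in\M_i\}$. Choose $O$ so that $\mathcal D(O(X))$ is minimal, and put $V=O(X)$. For $T\in\M_i$ we have $\mathcal D(T(V))\subseteq\mathcal D(V)$, and minimality forces equality. Hence $V\in\mathcal D(T(V))$, as required.
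\end{proof}

Fix one such $O$ for every $X$, and write $X^\flat=O(X)$.

\subsection{The diagonal family}

For $1\le j\le k$ put
\[
  P_j=\lambda yvz.\;(y\,z)\oplus(\hat e_{j-1}v\,z)\ :\ \rho_j\to\rho_{j-1}\to\rho_j.
\]
We shall define terms $Y_j[n]$ of level $j$, for $0\le j\le k$. From these, each $\vec n\in\Delta_k$ determines
\begin{equation}\label{eq:family}
\begin{aligned}
  V_0&=Y_0[n_0]^\flat, & V_j&=(P_j\,Y_j[n_j]\,V_{j-1})^\flat\quad(0<j<k),\\
  V_k&=P_k\,Y_k[n_k]\,V_{k-1},\qquad & W(\vec n)&=\In\,V_k.
\end{aligned}
\end{equation}
The definition is by recursion on $n$. Suppose that all $Y_i[m]$ with $m<n$ are defined. At level $0$ put
\[
  Y_0[n]=\bigoplus_{\vec m\in\Delta_k,\ m_0<n}\Out\;W(\vec m)\;D_{k-1}.
\]

The higher levels use registers $\vec x=(x_*,x_0,\dots,x_k)$, with $x_*:\N$ and $x_i:\rho_i$. An \emph{$n$-move} is one of the following finitely many assignments:
\begin{align*}
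  &x_*:=\overline0, && x_*:=\mathsf S\,x_*,\\
  &x_{i+1}:=\hat e_i\,x_i, && x_i:=\hat r_i\,x_{i+1} && (0\le i\le k-2),\\
  &x_i:=\hat t_i\,x_i, && x_i:=G_i\,x_*\,x_i && (0\le i\le k-1),\\
  &x_i:=P_i\,Y_i[m]\,x_{i-1} && && (1\le i\le k,\ m<n).
\end{align*}
For a move $\nu$, let $\nu(\vec x)$ be the list $\vec x$ with the assigned register replaced by the right-hand side. Put
\[
  \Run=\lambda\vec x.\;\Out\,(\In\,x_k)\,x_{k-1},\qquad
  \Step_n=\lambda h\,\vec x.\;(\Run\,\vec x)\oplus\bigoplus_{\nu\text{ an $n$-move}}h\;\nu(\vec x).
\]
For $1\le j\le k$ define
\[
  Y_j[n]=\lambda z.\;\It\,(z\,D_{j-2})\,\Step_n\,\bigl(\It\,(z\,D_{j-2})\,\Step_n\,\Run\bigr)\;
  \overline0\;D_0\cdots D_{j-2}\;z\;D_j\cdots D_k.
\]
This term loads its argument into register $x_{j-1}$, reads a number $c$ from the argument, and tries all sequences of at most $2c$ moves.

A \emph{lowering} replaces the content $X$ of a register by some $X'\le X$, for instance by a reduct of $X$.

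\begin{lemma}[Search]\label{lem:search}
Let $1\le j\le k$, and let $X$ of level $j-1$ return $c$. Start from the register contents $\overline0,D_0,\dots,D_{j-2},X,D_j,\dots,D_k$. Suppose that at most $2c$ $n$-moves and any number of lowerings lead to contents with $x_k=V$ and $x_{k-1}=Z$. Then $|Y_j[n]\,X|\ge|\Out\,(\In\,V)\,Z|$.
\end{lemma}
\begin{proof}
Put $E_p=\Step_n^{\,p}(\Run)$. The term $Y_j[n]\,X$ reduces to $E_{2c}$ applied to the initial contents. For any contents $\vec X$, the term $E_{p+1}\vec X$ calls $E_p\,\nu(\vec X)$ for each $n$-move $\nu$, and $E_p\vec X$ calls $\Run\,\vec X$. A lowering does not increase $|E_p\vec X|$. Now apply Lemma~\ref{lem:rank} along the given sequence.
\end{proof}

\begin{lemma}[Access]\label{lem:access}
Let $\vec n\in\Delta_k$ and $1\le j\le k$. There is a tag-free path $A$ from level $k-1$ to level $j-1$, never going below level $j-1$, such that
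\[
  |\Out\;W(\vec n)\;Z|>|Y_j[n_j]\;A(Z)|\qquad\text{for all $Z$ of level $k-1$.}
\]
Also $|\Out\;W(\vec n)\;Z|>|Y_0[n_0]|$ for all such $Z$.
\end{lemma}
\begin{proof}
The term $\Out\,W(\vec n)\,Z$ calls $V_k\,t_{k-1}(Z)$. A term $P_l\,Y\,V\,Z'$ reduces in at least one step to a term that calls both $Y\,Z'$ and $V\,r_{l-2}(Z')$. Let $O_l\in\M_l$ be the settling path used for $V_l$. Passing through $O_l$ applies $O_l^*$ to the argument, by Lemma~\ref{lem:paths}(1). Descending through \eqref{eq:family}, we obtain the first claim with
\[
  A=(O_j^*\,r_{j-1})\,(O_{j+1}^*\,r_j)\cdots(O_{k-1}^*\,r_{k-2})\;t_{k-1},
\]
which is $t_{k-1}$ when $j=k$. If the descent is continued to the end, it calls $V_0$, and $V_0$ calls $Y_0[n_0]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Suppose that $W(\vec n)\le W(\vec n')$ and $n_j>n'_j$. By Theorem~\ref{thm:criterion} it suffices to derive a contradiction.

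If $j=0$, then $Y_0[n_0]$ calls $\Out\,W(\vec n')\,D_{k-1}$. Lemma~\ref{lem:access} gives the impossible chain
\[
  |\Out\,W(\vec n')\,D_{k-1}|\ge|\Out\,W(\vec n)\,D_{k-1}|>|Y_0[n_0]|\ge|\Out\,W(\vec n')\,D_{k-1}|.
\]

Now let $j\ge1$. Write $V'_0,\dots,V'_k$ for the terms \eqref{eq:family} belonging to $\vec n'$. The term $V=V'_{j-1}$ is settled. Let $A$ be the path of Lemma~\ref{lem:access} for $\vec n$ and $j$. For $c\in\mathbb N$ put
\[
  Z_c=e_{k-2}\cdots e_{j-1}\,g_{j-1,c}(V),\qquad X_c=A(Z_c).
\]
Then $X_c$ returns $c$, by Lemma~\ref{lem:paths}(2), and $X_c$ is the image of $V$ under a path in $\M_{j-1}$. Since $\ge$ is a well-quasi-order, there are $c_1,\dots,c_s$ such that every $X_c$ lies above some $X_{c_l}$. Since $V$ is settled, there are $T_1,\dots,T_s\in\M_{j-1}$ with $T_l(X_{c_l})\ge V$.

Any path can be executed by moves and lowerings. The execution writes only to $x_*$ and to the registers of the levels that the path visits. Starting with $X_c$ in register $x_{j-1}$, proceed as follows.
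\begin{enumerate}
\item Lower $X_c$ to some $X_{c_l}$, execute $T_l$, and lower the result to $V$.
\item Build $V'_j,\dots,V'_k$ in turn, following \eqref{eq:family}. The moves that mention $Y_i[n'_i]$ are $n_j$-moves, because $n'_i\le n'_j<n_j$ for $i\ge j$. The settling paths stay at levels at least $j$, so $x_{j-1}$ still holds $V$.
\item Count up to $\overline c$ in $x_*$, tag $x_{j-1}$, and apply $e_{j-1},\dots,e_{k-2}$. This puts $Z_c$ in $x_{k-1}$ and leaves $V'_k$ in $x_k$.
\end{enumerate}
The first two phases take at most $L$ moves, for a number $L$ that does not depend on $c$. The third takes at most $c+k+2$. Choose $c\ge L+k+2$. Lemmas~\ref{lem:access} and~\ref{lem:search} give
\[
  |\Out\,W(\vec n')\,Z_c|\ge|\Out\,W(\vec n)\,Z_c|>|Y_j[n_j]\,X_c|\ge|\Out\,(\In\,V'_k)\,Z_c|.
\]
The first and last terms are the same, which is the desired contradiction.
\end{proof}

\section{Transport: inductive types and System~F}\label{sec:transport}

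\subsection{Inductive types}

\begin{theorem}[Barrier for inductive calculi]\label{thm:lower}
Suppose that every base type of $\Sigma$ encodes numerals. Then every measure of $\TS$ has $d(\tau)\ge\ord\tau+1$ at every type $\tau$. The same holds for the $\lambda$-calculus with these recursors and full $\beta$-reduction.
\end{theorem}
\begin{proof}
Every base type has a closed term, so every type has one. By Theorem~\ref{thm:barrier}, it suffices to show that $\tau$ carries level $k$ whenever a walk from $\tau$ has $k$ domain edges. We use induction on the length of the walk.

\emph{Codomain edges.} Let $\tau$ carry level $k$ by $\In',\Out'$. For $\sigma\to\tau$ take $\In=\lambda yx.\,\In'y$ and $\Out=\lambda w.\,\Out'(w\,D)$, with $D:\sigma$ closed. Then $\Out\,(\In\,Y)\to^*\Out'(\In'Y)$, so $\sigma\to\tau$ carries level $k$.

\emph{The empty walk.} We have $\mathsf{dec}\,(\mathsf{enc}\,X)\Rrightarrow X$, so every base type carries level $0$. By the previous case, every type does.

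\emph{Constructor edges.} Let an argument type $\sigma$ of a constructor of $B$ carry level $k$ by $\In',\Out'$. Filling the other arguments with closed terms gives $C:\sigma\to B$. The recursor gives $P:B\to\sigma$ with $P\,(C\,X)\to^*X$ for all $X$. Take $\In=\lambda y.\,C\,(\In'y)$ and $\Out=\lambda w.\,\Out'(P\,w)$. Again $\Out\,(\In\,Y)\to^*\Out'(\In'Y)$.

\emph{Domain edges.} Let $\sigma$ carry level $k$ by $\In',\Out'$, and let $\tau$ carry level $0$ by $\In_0,\Out_0$. For $\sigma\to\tau$ take
\[
  \In=\lambda yx.\,\In_0\,(y\,(\Out'x)),\qquad \Out=\lambda wz.\,\Out_0\,(w\,(\In'z)).
\]
For $Y$ of level $k+1$ and $Z$ of level $k$,
\[
  \Out\,(\In\,Y)\,Z\to^*\Out_0\bigl(\In_0\,(Y\,(\Out'(\In'Z)))\bigr)\Rrightarrow Y\,(\Out'(\In'Z)).
\]
The adjoint is a wire of depth $k$, so $\sigma\to\tau$ carries level $k+1$.

Every reduction used here is also available in the $\lambda$-calculus presentation.
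\end{proof}

\subsection{System~F}

Weak reduction in System~F contracts the term and type redexes that lie under no $\lambda$ and no $\Lambda$.

\begin{theorem}[Barrier for polymorphism]\label{thm:F}
The closed terms of System~F have no measure under weak reduction, and hence none under full $\beta$-reduction.
\end{theorem}
\begin{proof}
Let $\N=\forall\alpha.(\alpha\to\alpha)\to\alpha\to\alpha$, with the usual zero $\overline0$ and successor $\mathsf S=\lambda n.\Lambda\alpha.\lambda fx.\,f\,(n\,\alpha\,f\,x)$. The numerals $\overline c=\mathsf S^c(\overline0)$ and the terms $\It=\lambda n.\,n\,\sigma$ give iteration. We show that the type
\[
  U=\forall\alpha.\,\bigl(((\alpha\to\N)\to\N)\to\alpha\bigr)\to\alpha
\]
carries every even level $k$. By Theorem~\ref{thm:barrier}, $d(U)$ then cannot be finite.

Let $s$ be a variable of type $((\alpha\to\N)\to\N)\to\alpha$. For even $j$ and $y:\rho_j$, define terms $a_j(y):\alpha$ by
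\[
  a_0(y)=s\,(\lambda h.\,y),\qquad
  a_{j+2}(y)=s\,\bigl(\lambda h.\,y\,(\lambda x.\,h\,a_j(x))\bigr).
\]
Put $R=\lambda y.\,\hat r_k(\hat r_{k+1}y):\rho_{k+2}\to\rho_k$. The operator $Y\mapsto R\,Y$ is a wire of depth $k$. Take
\[
  \In=\lambda y.\Lambda\alpha.\lambda s.\,a_k(y),\qquad \Out=\lambda u.\,u\,\rho_k\,R.
\]
Let $v_j(y)$ be $a_j(y)$ with $\rho_k$ in place of $\alpha$ and $R$ in place of $s$. Then $\Out\,(\In\,Y)\to^*v_k(Y)$. It remains to show, for even $j\le k$, that $v_j$ is a wire of depth $j$ from level $j$ to level $k$.

The operator $Y\mapsto\lambda h.\,Y$ has depth $0$, so $v_0$ has depth $0$. Suppose that $v_j$ has depth $j$ and that $j+2\le k$. The operator $H\mapsto\lambda x.\,H\,v_j(x)$ has adjoint $v_j$, so it has depth $j+1$. It is in turn an adjoint of $Y\mapsto\lambda h.\,Y\,(\lambda x.\,h\,v_j(x))$, which therefore has depth $j+2$. Composing this last operator with $Y\mapsto R\,Y$ gives $v_{j+2}$.
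\end{proof}

\section{The escape for strictly positive types}\label{sec:escape}

Let $\Sigma$ be strictly positive, and let $m$ be the largest order of its base types. We construct a monotone algebra for $\TS$. As in Howard's assignment~\cite{Howard70}, a vector is computed from its top component downwards. As in Weiermann's~\cite{Weiermann}, the recursion argument enters at the top. Here a recursion argument can have any order up to $m$, so each of the components $0,\dots,m$ needs its own collapsing function. We define these by closure conditions in the manner of Buchholz~\cite{Buchholz}.

\subsection{Collapsing functions}

Put $\kappa_{-1}=\omega$, $\kappa_j=\aleph_{j+1}$ for $0\le j\le m$, and $\kappa_j=\aleph_{m+2}$ for $j>m$. For $j\ge0$ we define sets $H_j(\gamma)$, for $\gamma<\kappa_j$, and a function $\theta_j:\kappa_{j+1}\times\kappa_j\to\kappa_j$. We treat all $j>m$ first, and then $j=m,\dots,0$ in turn.

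For $j>m$, let $H_j(\gamma)$ be the set of all ordinals below $\aleph_{m+2}$. For $j\le m$, let $H_j(\gamma)$ be the least set that contains $\kappa_m$ and all ordinals below $\max(\gamma,\kappa_{j-1})$, and that is closed under $+$ and under all $\theta_l$ with $l>j$.

In both cases $\theta_j(a,x)$ is defined by recursion on $a$. It is the least infinite power $\gamma$ of $\omega$ such that $\gamma>x$ and
\begin{equation}\label{eq:theta}
  \theta_j(b,y)<\gamma\qquad\text{for all $y<\gamma$ and all $b\in H_j(\gamma)$ with $b<a$.}
\end{equation}

\begin{lemma}[Collapse]\label{lem:theta}
The value $\theta_j(a,x)$ exists and is below $\kappa_j$. Moreover:
\begin{enumerate}
\item if $b<a$, $y<\theta_j(a,x)$, and $b\in H_j(y+1)$, then $\theta_j(b,y)<\theta_j(a,x)$;
\item if $b\le a$, $y\le x$, and $b\in H_j(y+1)$, then $\theta_j(b,y)\le\theta_j(a,x)$;
\item if $j>m$, then $\theta_j(a,x)\ge a$.
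\end{enumerate}
\end{lemma}
\begin{proof}
For $\gamma<\kappa_j$, condition \eqref{eq:theta} involves fewer than $\kappa_j$ pairs $(b,y)$. For $j\le m$ this is because $H_j(\gamma)$ has fewer than $\kappa_j$ elements, and for $j>m$ it is because $a<\kappa_j$. Start from $\gamma_0=x+1$. Since $\kappa_j$ is regular, we can choose a power $\gamma_{n+1}<\kappa_j$ of $\omega$ above $\gamma_n$ and above the values of all pairs belonging to $\gamma_n$. The supremum $\gamma$ of this sequence is below $\kappa_j$. It satisfies \eqref{eq:theta} because $H_j(\gamma)=\bigcup_nH_j(\gamma_n)$.

Part (1) is \eqref{eq:theta} together with the monotonicity of $H_j$. Part (2) follows from (1) when $b<a$, and from minimality when $b=a$. For (3), part (1) and induction on $a$ give $\theta_j(a,x)>\theta_j(b,0)\ge b$ for all $b<a$.
\end{proof}

\subsection{The algebra}

A \emph{vector} is a sequence $u=(u_j)_{j\ge0}$ with $u_j<\kappa_j$. It is \emph{controlled} if $u_l\in H_j(u_j+1)$ whenever $j<l$. The carrier $A_\tau$ consists of the controlled vectors with $u_j=0$ for $j>\ord\tau$. We regard it as a subset of $\Ord^{\ord\tau+1}$. Write $u\gg v$ if $u\ge v$ and $u_0>v_0$.

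Let $u^1,\dots,u^r$ be controlled vectors. Put $\tilde u_j=\max_pu^p_j$, with $\tilde u_j=0$ if $r=0$. Given a \emph{height} $K\ge1$, an ordinal $s<\kappa_K$ is an \emph{admissible seed} if $s\in H_j(\tilde u_j+1)$ for all $j<K$. The \emph{cascade} with these data is the sequence
\[
  a_K=s,\qquad a_j=\theta_j(a_{j+1},\tilde u_j)\quad(0\le j<K).
\]

\begin{lemma}[Cascades]\label{lem:cascade}
If the seed is admissible, then $a_l\in H_j(\tilde u_j+1)$ for $j<l\le K$. At a fixed height, the cascade is weakly monotone in the inputs and the admissible seed.
\end{lemma}
\begin{proof}
Fix $j$ and use downward induction on $l$. The case $l=K$ is admissibility. For $j<l<K$, control of the inputs gives $\tilde u_l\in H_j(\tilde u_j+1)$, and this set is closed under $\theta_l$. Monotonicity now follows from Lemma~\ref{lem:theta}(2) by downward induction.
\end{proof}

Every function symbol is interpreted by a cascade whose inputs are its arguments. The heights and seeds are as follows.
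\begin{itemize}
\item An \emph{application} of $F\in A_{\pi\to\sigma}$ to $X\in A_\pi$, with $p=\ord\pi$, has height $p+1$ and seed $F_{p+1}$.
\item A \emph{constructor} of $B$ has height $\ord B+1$ and seed $0$.
\item The \emph{recursor} symbols for a given $B$ and result type share one height $K$. We choose it above $m+1$ and above the orders of all types in their rules. By strict positivity, each of these symbols is $\rec_\sigma(\vec f,y)$ with $\sigma=\pi_1\to\dots\to\pi_q\to B$ and $q\ge0$. Its seed is $y_i+q$, where $i=\ord B$.
\item A \emph{closure} $[\lambda x.t]$ has a height $K$ above $m+1$, above the orders of all types in its rule, and above the heights of all symbols in $t$. Its seed is $\kappa_m+K$.
\end{itemize}
Suppose that a symbol has result type $\tau$, arguments $u^1,\dots,u^r$, and cascade $a_0,\dots,a_K$. Its value has component $0$ equal to
\[
  a_0\mathbin\#u^1_0\mathbin\#\cdots\mathbin\#u^r_0,
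\]
and component $j$ equal to $a_j$ for $1\le j\le\min(K,\ord\tau)$. Only an application can have $K<\ord\tau$. In that case the components with $K<j\le\ord\tau$ are copied from $F$. All further components are zero.

\begin{lemma}[Monotone algebra]\label{lem:algebra}
All seeds are admissible, and all values lie in the carriers. Every operation is monotone in each argument for both $\ge$ and $\gg$.
\end{lemma}
\begin{proof}
An application seed is admissible because $F$ is controlled. Constructor and closure seeds belong to every $H_j(\gamma)$. For a recursor it suffices to check $y_i\in H_j(y_j+1)$. For $j<i$ this is control, and for $j=i$ it is clear. For $j>i$ it follows from $y_i<\kappa_i\le\kappa_{j-1}$.

Since $a_j>\tilde u_j$ for $j<K$, the values are controlled by Lemma~\ref{lem:cascade} and, for the copied components, by the control of $F$. Each seed is weakly monotone in the arguments, so each operation is weakly monotone. The natural sum in component $0$ gives monotonicity for $\gg$.
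\end{proof}

\subsection{Orientation of the rules}

\begin{lemma}[Domination]\label{lem:dominate}
Let $b_0,\dots,b_K$ be ordinals such that each $b_j$ with $j<K$ has the form $\theta_j(b_{j+1},\xi_j)$. Evaluate a term $t$ under an assignment of its variables in the carriers. Suppose that:
\begin{enumerate}
\item all subterms of $t$ have types of order below $K$;
\item the value $u$ of each variable satisfies $u_j<b_j$ for $j<K$;
\item each occurrence of a symbol other than application has a height $h\le K$ and a seed below $b_h$.
\end{enumerate}
Then the value $v$ of $t$ satisfies $v_j<b_j$ for all $j<K$.
\end{lemma}
\begin{proof}
Use induction on $t$. Variables are covered by (2). Otherwise let $a_0,\dots,a_h$ be the cascade at the root. By induction, its inputs satisfy $\tilde u_j<b_j$ for $j<K$. Its seed satisfies $a_h<b_h$. For an application this is because $h<K$ and the seed is component $h$ of an input. For the other symbols it is (3).

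If $a_{j+1}<b_{j+1}$, then Lemmas~\ref{lem:cascade} and~\ref{lem:theta}(1) give $a_j=\theta_j(a_{j+1},\tilde u_j)<b_j$. So $a_j<b_j$ for all $j\le h$. The natural sum in component $0$ stays below $b_0$, which is a power of $\omega$. The remaining components are zero or are copied from an input.
\end{proof}

\begin{theorem}[Escape]\label{thm:upper}
If the finite signature $\Sigma$ is strictly positive, then $\TS$ has a measure with $d(\tau)=\ord\tau+1$ for every type $\tau$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:algebra}, it suffices to orient every rule by $\gg$ under every assignment. For each rule we choose $b_0,\dots,b_K$ so that component $j$ of the left side is at least $b_j$, for all $j$ up to the order of its type. We then apply Lemma~\ref{lem:dominate} to the right side. Hypothesis (1) holds each time by the choice of heights.

\emph{Rule \eqref{eq:rec}.} Let $b$ be the cascade of the left side, and let $i=\ord B$. The constructor arguments have order at most $i$. So each $y_l$ is componentwise at most the input $\mathsf c(\vec y)$, and (2) follows. The seed $b_K$ is component $i$ of $\mathsf c(\vec y)$. It is at least $\theta_i(0,\max_l(y_l)_i)$, which is a limit ordinal above every $(y_l)_i$. Apart from applications, the right side contains only recursor symbols of height $K$. Their seeds $(y_l)_i+q$ are therefore below $b_K$, and (3) holds.

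\emph{Rules \eqref{eq:beta} and \eqref{eq:map}.} The left side is an application $F\,x$, where $F$ is a closure or recursor symbol applied to all the other variables of the rule. Let $a_0,\dots,a_K$ be the cascade of $F$, and let $p$ be the order of the type of $x$. Then $p+1<K$ and $F_{p+1}=a_{p+1}$. Put $b_j=a_j$ for $j>p$. For $j\le p$, let $b_j$ be member $j$ of the cascade of the application. This sequence has the form required in Lemma~\ref{lem:dominate}.

For $j\le p$ we have $a_j\le F_j<b_j$ and $x_j<b_j$. For $j>p$ we have $x_j=0$. Each argument of $F$ has component $j$ below $a_j$, for $j<K$. So (2) holds, and only (3) remains.

In rule \eqref{eq:map}, strict positivity makes the right side $\rec_\sigma(\vec f,y\,x)$. Both $\pi\to\sigma$ and $\sigma$ have order $i=\ord B$, since each is reachable from $B$ and has a walk to $B$. Hence $p<i$, and $(y\,x)_i=y_i$. If the left seed is $b_K=y_i+q$, the right seed is $y_i+(q-1)<b_K$.

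In rule \eqref{eq:beta}, Lemma~\ref{lem:theta}(3) gives $b_h\ge b_K=\kappa_m+K$ for $m<h\le K$. Each closure or recursor symbol in $t$ has a height $h$ with $m<h<K$. Its seed is $\kappa_m+h$ for a closure and is below $\kappa_m$ for a recursor. Constructors have heights below $K$ and seed $0$. So (3) holds here too.
\end{proof}

\begin{theorem}[The boundary at higher types]\label{thm:main}
Let $\Sigma$ be a finite positive signature in which every base type encodes numerals. Then $\TS$ has a measure if and only if $\Sigma$ is strictly positive. In that case the least dimension of a measure at $\tau$ is $\ord\tau+1$, and one measure attains this value at all types.
\end{theorem}
\begin{proof}
If $\Sigma$ is not strictly positive, some type has infinite order by Lemma~\ref{lem:finite}, and Theorem~\ref{thm:lower} excludes every measure. Otherwise combine Theorems~\ref{thm:lower} and~\ref{thm:upper}.
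\end{proof}

\begin{corollary}[Combinatory logic]
In typed combinatory logic over a base type $o$, with free variables, the least dimension of a measure at the type $\sigma_k$ of Theorem~\ref{thm:simple} is $k+1$.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:simple}. For the upper bound, translate $o$ to $\N$, variables to fixed closed terms, and the combinators to nested closures. The translation commutes with application and sends each step to at least one step. Compose it with the measure of Theorem~\ref{thm:upper}.
\end{proof}

\section{Ordinal height}\label{sec:height}

There are countably many terms, so each component of a measure can be renumbered by countable ordinals. We show that small ordinals do not suffice. The proof uses the representation of the ordinals below $\varepsilon_0$ by iteration functionals, familiar from Schwichtenberg~\cite{Schwichtenberg}. It also uses the following result of de Jongh and Parikh~\cite{deJonghParikh}: for ordinals $\alpha_1,\dots,\alpha_d$, every linear extension of the componentwise order on a subset of $\alpha_1\times\dots\times\alpha_d$ has order type at most the natural product of the $\alpha_i$.

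\begin{theorem}[Height barrier]\label{thm:eps}
For every measure of an applicative system with iteration, some component at the type $\N\to\N$ takes a set of values of order type at least $\varepsilon_0$. In particular, System~T has no measure with values in vectors of natural numbers.
\end{theorem}
\begin{proof}
Put $\tau_0=\N\to\N$ and $\tau_{n+1}=\tau_n\to\tau_n$. Define $J_n:\tau_n$ by
\[
  J_0=\lambda x.\,x,\qquad J_1=\lambda fx.\,f\,x,\qquad
  J_{n+2}=\lambda g\,f\,\vec z\,x.\;\It\,x\,g\,f\,\vec z\,x,
\]
where $\vec z$ has types $\tau_{n-1},\dots,\tau_0$. Write each nonzero $\alpha<\varepsilon_0$ as $\gamma+\omega^\delta$, where $\omega^\delta$ is the last summand of its Cantor normal form. Define $F_n(\alpha):\tau_n$ by
\[
  F_n(0)=J_n,\qquad F_n(\gamma+\omega^\delta)=F_{n+1}(\delta)\,F_n(\gamma).
\]
Use the fundamental sequences $(\gamma+1)[c]=\gamma$, $(\gamma+\omega^{\delta+1})[c]=\gamma+\omega^\delta c$, and $(\gamma+\omega^\delta)[c]=\gamma+\omega^{\delta[c]}$ for limit $\delta$.

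For limit $\alpha$ we claim that $F_n(\alpha)\,\vec Z\,\overline c\to^+F_n(\alpha[c])\,\vec Z\,\overline c$. If $\alpha=\gamma+\omega^{\delta+1}$, then $F_n(\alpha)=J_{n+2}\,F_{n+1}(\delta)\,F_n(\gamma)$, and the claim is the computation rule of $\It$. If the last exponent is a limit, apply induction to that exponent, at $n+1$ and with $F_n(\gamma)$ as an extra argument. The rule of $J_1$ handles successors at $n=0$. Thus $F_0(\alpha)\,\overline c\to^+F_0(\alpha[c])\,\overline c$ for all $\alpha>0$.

Let $\beta<\alpha$. Choose $c\ge1$ above all coefficients in the hereditary Cantor normal form of $\beta$. Induction on the three clauses for fundamental sequences shows that $\beta<\xi$ implies $\beta\le\xi[c]$, with strict inequality when $\xi$ is a limit. So the descending sequence $\alpha,\alpha[c],\alpha[c][c],\dots$ meets $\beta$. Hence $F_0(\alpha)\,\overline c\to^+F_0(\beta)\,\overline c$, which excludes $F_0(\alpha)\le F_0(\beta)$.

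The vectors $\mu(F_0(\alpha))$ are therefore distinct, and ordering them by $\alpha$ gives a linear extension of type $\varepsilon_0$. A natural product of finitely many ordinals below $\varepsilon_0$ is below $\varepsilon_0$. So the values of some component have order type at least $\varepsilon_0$.
\end{proof}

\section{Related work}\label{sec:related}

\paragraph{Ordinal assignments.}
Howard~\cite{Howard70} and Wilken and Weiermann~\cite{WilkenWeiermann} handle reduction under $\lambda$ by assigning several vectors to one term, depending on its reduction history. Definition~\ref{def:measure} asks for a single value. For System~T, those works and~\cite{Weiermann} give effective assignments and are much sharper than Theorem~\ref{thm:upper} about the size of the ordinals. Howard also analysed a calculus with constructive ordinals~\cite{Howard72}. What Theorem~\ref{thm:upper} adds is one uniform construction for all finite strictly positive signatures, with the dimension that the barrier requires.

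\paragraph{Other decreasing measures.}
Gandy~\cite{Gandy} and de Vrijer~\cite{deVrijer} interpret terms by monotone functionals, and Kop and Vale~\cite{KopVale} combine tuples at base types with functions at arrow types. These interpretations are compositional, but their carriers at higher types are not sets of finite vectors. Barenbaum and Sottile~\cite{BarenbaumSottile} obtain natural numbers and nested multisets by means of an auxiliary calculus. Theorem~\ref{thm:simple} shows that no decreasing assignment into a single well-order, theirs included, can make application monotone. The known dimension hierarchy for matrix interpretations~\cite{NeurauterMiddeldorp} concerns affine operations, whereas our bounds allow arbitrary monotone ones.

\paragraph{Positivity and polymorphism.}
The type $U$ in Theorem~\ref{thm:F} is, up to the choice of result type, the one Reynolds used to show that polymorphism has no set-theoretic model~\cite{Reynolds}. Coquand and Paulin used a related paradox to motivate strict positivity~\cite{CoquandPaulin}. Reynolds's argument is about cardinality. It does not apply to measures, which are defined on countable sets of terms. In our proof the dimension takes the place of the cardinality.

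\section{Conclusion}

For inductive calculi in first-order form whose base types encode the numerals, a compositional termination measure needs exactly $\ord\tau+1$ ordinals at type $\tau$. These numbers are all finite exactly when the declarations are strictly positive. Howard's vector length is therefore optimal for System~T, and no assignment of finite ordinal vectors with monotone application exists for System~F.

Three questions remain open. We do not know whether the upper bound survives reduction under $\lambda$ with a single vector per term. We do not know whether the assumption on numerals can be removed from Theorem~\ref{thm:main}; the proof uses it to pass the search bound to the diagonal terms. Finally, Theorem~\ref{thm:F} concerns finite products of well-orders, and System~F might still have a compositional measure in well-quasi-orders of infinite dimension.

\end{document}
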